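# The Price of Asymmetry in Stacked Spectral State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral state space model of Agarwal, Suo, Chen and Hazan represents symmetric linear dynamical systems on sequences of length $L$ with polylogarithmically many fixed filters. We determine what asymmetric systems cost in its stacked form, where spectral layers alternate with sigmoid gated linear units. We consider stacks without positional encodings or normalization, with weights bounded by a sufficiently large polynomial in $L$.

At every fixed depth $n\ge2$, width $L^{1/(n-1)}$ is necessary and sufficient, up to polylogarithmic factors, to approximate all nonexpansive systems of a fixed dimension $d\ge2$ within a small constant error. At polylogarithmic width the optimal depth is $\Theta(\log L/\log\log L)$.

The width lower bound already holds for a two-dimensional system whose memory is only polylogarithmic in $L$. It allows any number of filters, and it extends to learned real kernels and input-dependent forget gates.

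## 1 Introduction

Many sequence models for long contexts are built from the linear dynamical system (LDS)
$$h_t=Ah_{t-1}+Bu_t,\qquad y_t=Ch_t+Du_t .$$
When $\|A\|\le1-\delta$, the system remembers about $1/\delta$ steps, and $\delta$ is called its spectral gap. Building on spectral filtering [HSZ17], Agarwal, Suo, Chen and Hazan [ASCH23] introduced the Spectral Transform Unit (STU). With $O(\log L\log(L/\varepsilon))$ fixed filters, one STU approximates a normalized LDS with symmetric $A$ within $\varepsilon$, however small $\delta$ is.

**The symmetric restriction.** That guarantee concerns one linear layer, whereas the trained model is a stack of STUs and gated linear units (GLUs). From the benchmark performance of such stacks, and from the success of real diagonal models such as Mamba [GD23], the authors suggest that little may be lost in practice by restricting to symmetric $A$. We ask how far their representation theorem extends to general $A$ once the whole stack is available.

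**Why can stacking help?** A complex eigenvalue $\lambda=\rho e^{\mathrm i\theta}$ reduces to a real one by modulation:
$$\sum_{\tau\le t}\lambda^{t-\tau}u_\tau=e^{\mathrm i\theta(t-1)}\sum_{\tau\le t}\rho^{t-\tau}e^{-\mathrm i\theta(\tau-1)}u_\tau .\tag{1}$$
An STU can count time, and GLUs can convert the count into a phase. For a system with short memory this looks wasteful, since it builds a clock for the entire context in order to compute a local, time-invariant function. We show that it is nevertheless essentially optimal.

### 1.1 Our Contributions

Fix a depth $n\ge2$ and an error $\varepsilon\le1/3$, and bound the weights by a sufficiently large polynomial in $L$. Consider the two-dimensional system with eigenvalues $(1-\delta)e^{\pm\mathrm i\theta}$. For large $L$ and the worst angle $\theta$, the width that a stacked STU needs is as follows, where $c$ is an absolute constant.

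| Memory $1/\delta$ | Width | Source |
|---|---|---|
| at most $(\log L)^{0.99}$ | at most $2$ | Proposition 3.4 |
| from $(\log L)^{cn}$ to $\infty$ | $L^{1/(n-1)}$, up to polylogarithmic factors | Theorems 3.1 and 3.2 |

Thus the full price is already paid at polylogarithmic memory, and it is set by the context length. The upper bound covers every $A$ with $\|A\|\le1$, diagonalizable or not, at a cost linear in its dimension. We also find the order of the optimal depth at polylogarithmic width (Theorem 3.3). Both lower bounds survive learned real kernels and selective recurrences (Theorem 4.1).

### 1.2 Related work

**Real and complex spectra.** The closest lower bounds are those of Ran-Milo et al. [RLC+24]. They show that one linear real diagonal layer needs dimension $\Omega(L)$ for oscillatory targets, and that its dimension or weights must be exponential for a basic oscillation. They propose selectivity as a direction for further theory. Our bounds cover deep, nonlinear and selective models, for which the answer is polynomial.

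Sarrof et al. [SVH24] and Grazzi et al. [GSZ+24] rule out parity for nonnegative spectra and modular counting for real spectra. Those results assume fixed precision and unbounded length. We use exact arithmetic and determine the cost at each length.

**Depth in state space models.** Depth hierarchies are known for group tracking [SKRC26] and function composition [ZLWS26] at finite precision. Those models permit complex eigenvalues, so their lower bounds do not address our target.

**Spectral filtering.** Asymmetric systems have been studied in online prediction, where past true outputs are available [HLS+18, MH26, RAH26]. The last of these papers includes a lower bound on the number of linear filters. The stacks considered here see only the inputs. The conversion of spectral filters into real exponentials, which we use in Lemma B.1, was studied in [SFDH25].

**Techniques.** Moving a rotation outside a recurrence, as in (1), is standard; see [SDH+23, Roc26]. Our clock uses digit extraction as in [BMM98], and Theorem 3.3 is in the spirit of Telgarsky's oscillation counting [Tel16]. Lemma B.2 is the classical pigeonhole construction for the Prouhet–Tarry–Escott problem; see [BEK99]. Iterating it recalls Mal'cev's identities for nilpotent groups [Mal53]. The main new step is to carry such patterns through nonlinear layers that have access to a clock.

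## 2 Preliminaries

**Approximation.** Throughout, $L\ge2$ and all sequences vanish at times $t\le0$. A model *$\varepsilon$-approximates* a system on a set of inputs if $\|\hat y_t-y_t\|\le\varepsilon$ for all $t\le L$ and all inputs in the set. The default set consists of all inputs with $\max_t\|u_t\|\le1$.

**Resonators.** The *resonator* with gap $\delta$ and angle $\theta$ has a real scalar input and an output in $\mathbb C=\mathbb R^2$:
$$y_t=\lambda y_{t-1}+u_t,\qquad\lambda=(1-\delta)e^{\mathrm i\theta}.$$
It is a two-dimensional LDS in which $A$ is a scaled rotation, $B=e_1$, $C=I$ and $D=0$.

**Spectral filters.** Let $\mu(\alpha)=(\alpha-1)(1,\alpha,\dots,\alpha^{L-1})$ and $Z=\int_0^1\mu(\alpha)\mu(\alpha)^\top d\alpha$. Let $1\ge\sigma_1\ge\dots\ge\sigma_L>0$ be the eigenvalues of $Z$. Let $\phi_k$ be corresponding orthonormal eigenvectors, with coordinates indexed from $0$. By [HSZ17, Lemma E.3], there are absolute constants $c',c''>0$ with
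$$\sigma_k\le c'e^{-c''k/\log L}.\tag{2}$$
The polynomial $F_k(\alpha)=\mu(\alpha)^\top\phi_k$ satisfies $\int_0^1F_k^2=\sigma_k$.

**The STU.** An STU with $K\le L$ filters [ASCH23] maps a sequence $x$ to the sequence
$$v_t=v_{t-2}+\sum_{i=1}^3M_ix_{t+1-i}+\sum_{k=1}^K\sigma_k^{1/4}\sum_{i\ge0}\phi_k(i)\big(M_k^++(-1)^iM_k^-\big)x_{t-2-i}.\tag{3}$$

**Stacks.** Let $s(z)=1/(1+e^{-z})$. In a *stacked STU* of depth $n$, the embedding $x_t^0$ is an affine function of $u_t$, and for $j=1,\dots,n$,
$$v^j=\mathrm{STU}_j(x^{j-1}),\qquad x_t^j=J_jx_t^{j-1}+P_j(v_t^j)\odot s\big(Q_j(v_t^j)\big).\tag{4}$$
Here $P_j,Q_j$ are affine maps and $J_j$ is a skip matrix. The output $\hat y_t$ is an affine function of $x_t^n$. None of these maps depends on $t$.

The *width* $w$ is the largest dimension of any $x^j$ or $v^j$. The *weight bound* $W\ge1$ bounds the absolute value of every matrix entry and bias.

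## 3 Asymmetric Systems in a Stacked STU

We begin with the representation theorem, which is proved in Appendix A.

**Theorem 3.1.** *Let $A\in\mathbb R^{d\times d}$, let $\|A\|,\|B\|,\|C\|,\|D\|\le1$, and let the output dimension be $d_{\rm out}$. For every $n\ge2$ and $\varepsilon\in(0,1)$, the LDS is $\varepsilon$-approximated by a stacked STU of depth $n$ with*
$$w\le5d\lceil L^{1/(n-1)}\rceil+d_{\rm out},\qquad K=O\big(\log L\,\log(Ld/\varepsilon)\big),\qquad W=(Ld/\varepsilon)^{O(1)}.$$

The construction has $J_j=0$. If identity skips are required, each layer can write to its own coordinates, which multiplies the width by $n+1$.

Our main result is that the exponent cannot be improved. For a sufficiently large absolute constant $c_0$, put
$$\Gamma=\big(n\log_2(2LW)\big)^{c_0n}.$$
This is polylogarithmic in $L$ when $n$ is fixed and $W$ is polynomial.

**Theorem 3.2.** *Let $n\ge2$ and $0\le\delta\le1/\Gamma$. Call $\theta\in[0,2\pi)$ $\varepsilon$-easy if the resonator with gap $\delta$ and angle $\theta$ is $\varepsilon$-approximated on $\{0,1\}^L$ by some stacked STU with depth $n$, weight bound $W$, any number of filters, and width*
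$$w\le L^{1/(n-1)}/\Gamma .$$

1. *Some angle is not $\frac13$-easy.*
2. *For $1/L\le\varepsilon<1/3$, the $\varepsilon$-easy angles lie in a set of normalized measure at most $\log\Gamma/\log(1/(3\varepsilon))$.*

At fixed depth, polynomial weights and inverse polynomial error, the bound therefore applies to all but an $O(\log\log L/\log L)$ fraction of angles. Some restriction on the weights is necessary: with $K=L$ and arbitrary weights, (3) computes every causal convolution.

The proof constructs two binary words of length at most $\Gamma$ that depend only on $n$, $L$ and $W$. Every narrow stack has a context in which exchanging these words hardly changes its next output. Each of the first $n-1$ gate layers shortens the interval in which we look for that context, by a factor of about $w$. The last gate layer comes too late to recover the distinction. Since the words do not depend on $\theta$, some resonator tells them apart.

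The next bound has a weaker exponent. It applies to every angle and remains useful when the depth grows.

**Theorem 3.3.** *Suppose that a stacked STU of depth $n\ge1$, width $w$ and weight bound $W$ $\frac13$-approximates the resonator with gap $0$ and angle $\theta$ on the single input $(1,0,\dots,0)$. Then $L|\sin\theta|\le\Gamma w^n$.*

Take $w=(\log L)^{\Theta(1)}$ and let $W$ be a sufficiently large polynomial. For $n\le\log L$ we have $\Gamma w^n=(\log L)^{O(n)}$. Together with Theorem 3.1, this shows that the least depth for any fixed undamped rotation with $\sin\theta\ne0$ is $\Theta(\log L/\log\log L)$.

Finally, the gap in Theorem 3.2 does have to shrink with $L$.

**Proposition 3.4.** *Fix $\varepsilon,a\in(0,1)$. As $L\to\infty$, every resonator with $(\log L)^{-a}\le\delta\le1$ is $\varepsilon$-approximated at depth $1$ and width $2$, with $O(\log^2L)$ filters and weight bound $L^{1+o(1)}$.*

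## 4 Learned, Selective and Auto-regressive Units

The lower bounds do not come from fixing the filters. Define a *real-spectrum stack* by allowing two further options in (4).

- Any STU may be replaced by a causal convolution whose scalar entries have the form $\sum_ka_k\alpha_k^\tau$, where $\alpha_k\in[-1,1]$, $\sum_k|a_k|\le W$ and $0^0=1$. The number of terms is unrestricted.
- For $j<n$, any coordinate $x_t$ of $x_t^j$ may be replaced, before the next layer, by
$$\tilde x_t=s\big(q(v_t^j)\big)^\gamma\,\tilde x_{t-1}+x_t .\tag{5}$$
Each coordinate has its own $\gamma\in[0,W]$ and its own affine function $q$ with coefficients bounded by $W$. This is the form of forget gate used in [GD23].

**Theorem 4.1.** *Theorems 3.2 and 3.3 hold for real-spectrum stacks.*

We prove the lower bounds in this generality in Appendix B.

A different modification removes the obstruction. The auto-regressive STU of [ASCH23] replaces $v_{t-2}$ in (3) by $M^yv_{t-2}$. With $M^y=A^2$, $M_1=B$ and $M_2=AB$, one such layer of width $2$ computes a resonator exactly, using no filters. Theorem 3.2 thus gives a polynomial separation between that layer and plain stacks of any fixed depth with polynomial weights.

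## 5 Conclusion

Stacking extends spectral filtering to all nonexpansive linear systems. For fixed dimension, fixed depth $n\ge2$ and polynomial weights, the width exponent is exactly $1/(n-1)$, even for systems of polylogarithmic memory.

These are asymptotic, worst-case statements about representation. They do not concern training, and $\Gamma$ is too large to constrain benchmark-sized models. They do not cover attention, positional encodings or data-dependent normalization. We leave open the optimal dependence on $d$, and whether the bound of Theorem 3.2 holds for every fixed angle with $\sin\theta\neq0$.

## A Proofs of Theorem 3.1 and Proposition 3.4

We need two lemmas. The first is the scalar case of the representation theorem of [ASCH23], with a bound on the weights.

**Lemma A.1.** *For $\rho\in[0,1]$ and $\eta\in(0,1)$, a scalar STU with $O(\log L\log(L/\eta))$ filters and weights $O(L)$ computes $\sum_{\tau\ge0}\rho^\tau x_{t-\tau}$ within $\eta\max_t|x_t|$.*

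*Proof.* The target $y$ satisfies
$$y_t-y_{t-2}=x_t+\rho x_{t-1}+(1+\rho)\sum_i\mu(\rho)_i\,x_{t-2-i}.$$
Take $M_1=1$, $M_2=\rho$ and $M_k^+=(1+\rho)\sigma_k^{-1/4}F_k(\rho)$, with all other weights zero. Since $F_k$ has degree at most $L$, expansion in Legendre polynomials gives $|F_k(\rho)|\le(L+1)\sigma_k^{1/2}$. This bounds the weights. It also bounds the accumulated error from the omitted filters by $4L^3\sigma_{K+1}^{1/2}\max_t|x_t|$, and there is no error if $K=L$. Now apply (2). ∎

**Lemma A.2** ([BKMS19, Theorem 1.1]). *For $A\in\mathbb C^{d\times d}$ and $\beta\in(0,1)$, there is a complex matrix $E$ with $\|E\|\le\beta\|A\|$ such that $A+E$ is diagonalizable with eigenvector condition number at most $4d^{3/2}(1+1/\beta)$.*

**Proof of Theorem 3.1.** Take $\beta=\varepsilon/(2L^2)$ and $A'=(A+E)/(1+\beta)$. Then $\|A'\|\le1$ and $\|A'^\tau-A^\tau\|\le2\beta\tau$, so replacing $A$ by $A'$ changes the output by at most $\varepsilon/2$.

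Write $A'=V\operatorname{diag}(\lambda_l)V^{-1}$ with $\|V\|=1$ and $\|V^{-1}\|\le8d^{3/2}/\beta$. It suffices to evaluate (1) for each eigenvalue $\lambda_l=\rho e^{\mathrm i\theta}$ on the input $p_t=(V^{-1}Bu_t)_l$. The readout then applies $CV$, takes real parts and adds $Du_t$. Complex numbers are stored as pairs of reals.

An STU with $M_3=-M_1$ and no other weights applies $M_1$ at each position. A GLU copies $x$ as $2x\cdot s(0)$. We can therefore carry values forward and append identity layers. In particular, we may assume $n\le1+\lceil\log_2L\rceil$.

The embedding supplies the $p_t$, the vector $Du_t$ and a constant channel $1$. On that channel, the first STU produces $t-1$ through $v_t=v_{t-2}+x_{t-1}+x_{t-2}$.

Let $b=\lceil L^{1/(n-1)}\rceil$ and $h_j=b^{n-1-j}$, so that $L\le h_0\le2L^2$. After layer $j\le n-1$, the following registers will be linear functions of its output:
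$$r^j=(t-1)\bmod h_j,\qquad z^j=e^{\mathrm i\theta(t-1-r^j)},\qquad p^j=e^{-\mathrm i\theta(t-1-r^j)}p_t .$$
Initially $r^0=t-1$, $z^0=1$ and $p^0=p_t$. With $\chi_a=\mathbf 1[r^{j-1}\ge ah_j]$, we have
$$r^j=r^{j-1}-h_j\sum_{a=1}^{b-1}\chi_a,\qquad z^j=z^{j-1}+\sum_{a=1}^{b-1}\big(e^{\mathrm i\theta ah_j}-e^{\mathrm i\theta(a-1)h_j}\big)z^{j-1}\chi_a .$$
The update of $p^j$ is the same as that of $z^j$, with $-\theta$ in place of $\theta$.

Replace $\chi_a$ by $s\big(G(r^{j-1}-ah_j+\frac12)\big)$. These updates then take $(4d+1)b$ GLU coordinates in total. As long as $r^{j-1}$ is correct within $1/4$, each gate is correct within $e^{-G/4}\le4/G$. A layer then adds at most $4bh_j/G$ to the error in $r$, and its phase multipliers are correct within $8b/G$. A choice $G=(Ld/\varepsilon)^{O(1)}$ therefore gives any prescribed inverse polynomial accuracy.

Since $r^{n-1}=0$, both phases in (1) are now available. The last STU applies Lemma A.1 to $p^{n-1}$ and copies $z^{n-1}$. The last GLU multiplies them using
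$$\Big|\tfrac4\nu\big(x\,s(\nu y)-x\,s(0)\big)-xy\Big|\le\nu^2|x||y|^3/12,$$
which takes $8d\le5db$ coordinates. All registers are bounded by $(Ld/\varepsilon)^{O(1)}$. Taking $\eta$, $\nu$ and $1/G$ to be sufficiently high fixed powers of $\varepsilon/(Ld)$ makes the remaining error at most $\varepsilon/2$. ∎

**Proof of Proposition 3.4.** Truncating the impulse response to lags below $H=\lceil\delta^{-1}\log(4/(\varepsilon\delta))\rceil$ costs at most $\varepsilon/4$. Put $h=\varepsilon/(4H^3)$.

For $k<H$, take the divided difference of $\alpha\mapsto\alpha^\tau$ at the nodes $0,h,\dots,kh$. It is the complete homogeneous symmetric polynomial of degree $\tau-k$ in those nodes. It therefore equals $0$ for $\tau<k$ and $1$ for $\tau=k$. Its remaining values are nonnegative, with sum $\prod_{j\le k}(1-jh)^{-1}-1\le H^2h$.

Using these sequences in place of the $H$ delays costs another $\varepsilon/4$. The result is a combination of real exponentials whose coefficients have total modulus at most $H(2/h)^H=L^{o(1)}$. Apply Lemma A.1 to each exponential, add the weights, and let the GLU copy the result. ∎

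## B Proof of Theorem 4.1

We first give the definitions and lemmas, then prove both lower bounds. The lemmas are proved in Section B.1. All stacks in this appendix have one input and two outputs.

**Lemma B.1.** *Every real-spectrum stack of depth $n$, width $w\le L$ and weight bound $W$ is within $1/(4L)$, on $\{0,1\}^L$, of one with the same depth and width, no STU layers, and weight bound $\Lambda=(2LW)^{O(n^2)}$. We may take $\Lambda\ge L$.*

Fix an integer $m\ge32$ and put $\kappa=4m^3$. Cauchy's estimates give the following fact.

**(T)** If a holomorphic function is bounded by $H$ on a disc, its Taylor polynomial of degree less than $m$ approximates it within $2H2^{-m}$ on the concentric disc of half the radius.

**Lemma B.2.** *There are patterns $\pi^0,\pi^1\in\{0,1\}^{\{0,\dots,\kappa-1\}}$, depending only on $m$, that vanish at positions $p\ge\kappa/4$ and differ in at least two positions, such that*
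$$\Big|\sum_{p<\kappa/4}(\pi_p^1-\pi_p^0)\psi(p)\Big|\le\kappa H2^{-m}$$
*whenever $\psi$ is holomorphic and bounded by $H$ on $|\zeta|\le\kappa/2$.*

**Frames.** A *frame* of radius $R$ and even block length $\ell$ consists of:

- consecutive blocks of $\ell$ time steps inside $[1,L-1]$, indexed by $i=-R,\dots,R$;
- two words $\omega^0,\omega^1\in\{0,1\}^\ell$;
- a fixed binary input outside the blocks.

A bit vector $\xi$ specifies the input that has $\omega^{\xi_i}$ in block $i$.

**Regular signals.** Call a function *admissible* if it is holomorphic near $|z|\le R$ and real on the real axis. A *signal* is a real sequence that depends on the input. It is *$(M,\eta)$-regular* on a frame if, for every $\xi$, it is uniformly within $\eta$ of a *model* of the following form:

- at position $r$ of block $i$, the model equals $f_{\xi_i,r}(i)$;
- at a time $t$ outside the blocks, it equals $c_t$.

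Here the $2\ell$ admissible functions $f_{b,r}$ and the constants $c_t$ are independent of $\xi$ and bounded by $M$. Thus each bit has almost no effect outside its own block.

An admissible function $f$ is *steady* if $|f(z)-a|\le a/4$ on the disc for some constant $a\ge0$. Steady functions have nonnegative real part and are closed under nonnegative linear combinations. A nonnegative signal is *$(M,\eta)$-steady* if it has a model as above with steady $f_{b,r}$ and with $c_t\ge0$.

**Changing the frame.** We use two operations. Both fix the bits of unused blocks to $0$.

- A *restriction* keeps a subinterval of the blocks and recenters their indices.
- A *regrouping* forms the new block $I$ from the old blocks $\kappa I,\dots,\kappa I+\kappa-1$. A new bit $b$ assigns the pattern $\pi^b$ to their bits. The new radius is $\lfloor R/(2\kappa)\rfloor$, which we require to be positive.

Both operations preserve regularity and steadiness with the same parameters. For a regrouping, the new functions are $f_{\pi_p^b,r}(\kappa z+p)$.

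**Lemma B.3 (recurrences).** *Let $M\ge1$. Let $x$ be $(M,\eta)$-regular and $\Delta$ be $(M,\eta)$-steady on a frame with $R'=\lfloor R/(20\kappa^2)\rfloor\ge4m$. Regroup twice and restrict to the central radius $R'$. On this frame, the solution of*
$$y_t=e^{-\Delta_t}y_{t-1}+x_t$$
*is $\big(L^{O(1)}M,\ L^{O(1)}M^2(\eta+2^{-m})\big)$-regular. If $\omega^0=\omega^1$, the statement also holds with $\kappa$ replaced by $1$, so that the block length is unchanged.*

**Lemma B.4 (gates).** *Let $M\ge1$. Let $q_1,\dots,q_{2w}$ be $(M,\eta)$-regular on a frame with $R'=\lfloor R/(w\ell m^6)\rfloor\ge1$. There is a restriction of radius $R'$ on which all the signals $-\log s(q_k)$ are $(4M,\ \eta+3M2^{-m})$-steady.*

**Passing through a layer.** Apply Lemma B.1, and suppose that the coordinates of $x^{j-1}$ are regular with $M\ge\Lambda$. Assume for now that all radii below are at least $4m$. This also gives $m\le L\le M$.

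Each coordinate of $v^j$ is a linear combination, with total coefficient at most $w\Lambda$, of recurrences $y_t=\alpha y_{t-1}+x_t$. There are three cases.

- If $\alpha\ge2^{-m}$, use Lemma B.3 with the constant signal $\Delta=-\log\alpha$.
- If $\alpha\le-2^{-m}$, multiply $x_t$ and $y_t$ by $(-1)^t$ and use the first case. This multiplication preserves regularity because $\ell$ is even.
- Otherwise, $y$ is within $2^{1-m}(M+\eta)$ of $x$.

The frame in Lemma B.3 does not depend on the signal. Hence $v^j$ and its affine images are regular on one common frame.

Next apply Lemma B.4 simultaneously to the GLU gates and the forget gates of this layer. Each sigmoid equals $e^{-\Delta}$ with $\Delta$ steady. It is therefore regular, and both it and its model are bounded by $1$. Multiplying and adding models shows that the right side of (4) is regular.

Finally, Lemma B.3 with the steady signal $\gamma\Delta$ handles (5). We make this change of frame for every $j<n$, whether or not (5) is used.

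Each step replaces $(M,\eta)$ by at worst $\big(\Lambda^{O(1)}M,\ \Lambda^{O(1)}M^2(\eta+2^{-m})\big)$. The embedding is $(2\Lambda,0)$-regular on any frame, with constant functions. Through all layers we thus have
$$M\le\Lambda^{O(n)},\qquad\eta\le\Lambda^{O(n^2)}2^{-m},$$
with absolute implied constants. Choose
$$m=\lceil c_1n^4\log_2(2LW)\rceil,$$
where $c_1$ is large enough that each error of the form $\Lambda^{O(n^2)}2^{-m}$ below is at most $1/(4L)$. The constant $c_0$ is chosen after $c_1$.

**The bound of Theorem 3.2.** We may assume $L^{1/(n-1)}\ge\Gamma$, since otherwise no angle is easy. Start with $\ell=2$, words $(0,0)$ and $(0,1)$, radius $\lfloor L/8\rfloor$, and zero input outside the blocks. Pass through layers $1,\dots,n-1$, and then through the convolution of layer $n$ only.

This uses Lemma B.3 at $2n-1$ stages and Lemma B.4 at $n-1$ stages. The final block length is $\ell=2\kappa^{4n-2}=m^{O(n)}$. The radius is divided in total by at most
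$$(20\kappa^2)^{2n-1}(w\ell m^6)^{n-1}\le\big(w\,m^{O(n)}\big)^{n-1}.$$
Successive floors cause no further loss, because all the divisors are integers. For large $c_0$, the hypothesis $w\le L^{1/(n-1)}/\Gamma$ keeps every radius above $4m$, and we also have $2\ell\le\Gamma$.

Restrictions do not change the words. The final words therefore depend only on $m$ and $n$. Each regrouping at least doubles their Hamming distance, so they differ in at least four positions.

Take two inputs of the final frame that differ only in the bit of the last block. Let $t$ be the time immediately after that block. The corresponding values of $x_t^{n-1}$ and $v_t^n$ differ by at most $2\eta$ in each coordinate. On their range, $\hat y_t$ is a $\Lambda^{O(1)}M$-Lipschitz function of them. Including the error of Lemma B.1, the two outputs of the original stack differ by at most $1/L$.

The two outputs of the resonator differ by $g(\lambda)$, where
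$$g(z)=\sum_{r=1}^\ell(\omega_r^1-\omega_r^0)z^{\ell+1-r}.$$
This polynomial is the same for all the stacks under consideration. Every $\varepsilon$-easy angle therefore satisfies
$$\big|g\big((1-\delta)e^{\mathrm i\theta}\big)\big|\le2\varepsilon+1/L.\tag{6}$$

The coefficients of $g$ lie in $\{-1,0,1\}$, at least four of them are nonzero, and $(1-\delta)^\ell\ge1/2$. By Parseval's identity, the mean of $|g(\lambda)|^2$ over $\theta$ is at least $1$. Some angle thus violates (6) for $\varepsilon=1/3$, which proves part 1.

By Jensen's formula and the size of the leading coefficient, the mean of $\log|g(\lambda)|$ is at least $\ell\log(1-\delta)\ge-\log2$. Also $|g(\lambda)|\le\ell$ everywhere. If $|g(\lambda)|\le3\varepsilon$ on a fraction $p$ of the angles, it follows that
$$p\log(1/(3\varepsilon))\le\log(2\ell)\le\log\Gamma .$$
With (6) and $\varepsilon\ge1/L$, this proves part 2. ∎

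**The bound of Theorem 3.3.** Suppose that $L|\sin\theta|>\Gamma w^n$. Start with $\ell=2$, both words zero, radius $\lfloor L/8\rfloor$, and blocks beginning at time $2$. Outside the blocks, use the given impulse input.

Pass through all $n$ layers and the readout, using Lemma B.3 with $\kappa=1$. Each layer divides the radius by at most $800wm^6$. For large $c_0$, the final radius $R$ satisfies
$$N:=\lfloor R/2\rfloor\ge100m^2/|\sin\theta| .$$

Apply (T) to the two output coordinates at the first position of each block. We obtain a complex polynomial $p$ of degree less than $m$, and a number $z_0$ of modulus $1$, with
$$|p(k)-z_0\lambda^{2k}|\le\tfrac12\qquad\text{for all integers }|k|\le N.$$
Let $H=\max_{[-N,N]}|p'|$. Then $|p|\le\frac32+\frac H2$ on this interval. Markov's inequality gives $H\le\frac{m^2}N(\frac32+\frac H2)$, and hence $H\le3m^2/N$.

Let $\theta'$ be the distance from $\theta$ to $\pi\mathbb Z$, and put $k=\lceil\pi/(4\theta')\rceil$. Then $k\theta'\in[\pi/4,3\pi/4]$. Therefore $k\le3/|\sin\theta|$ and $|\lambda^{2k}-1|\ge\sqrt2$. We reach the contradiction
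$$\sqrt2-1\le|p(k)-p(0)|\le kH\le9/100 .\qquad∎$$

### B.1 Proofs of Lemmas

**Proof of Lemma B.1.** Every entry of the impulse response of (3) is $O(L^2W)$, and all gates lie in $[0,1]$. All activations are therefore bounded by $(2LW)^{O(n)}$. The function $s(\cdot)^\gamma$ is $\gamma$-Lipschitz, so on this range each layer is $(2LW)^{O(n)}$-Lipschitz in the supremum norm.

Delete the filters with $\sigma_k^{1/4}<\beta$. This changes the impulse responses by $O(L^2W\beta)$, and the output by at most $(2LW)^{O(n^2)}\beta$. A choice $1/\beta=(2LW)^{O(n^2)}$ makes this at most $1/(4L)$.

For a remaining filter, $Z\phi_k=\sigma_k\phi_k$ gives $\phi_k(i)=\sigma_k^{-1}\int_0^1(\alpha-1)\alpha^iF_k(\alpha)\,d\alpha$. The coefficient of $M_k^+$ in the impulse response at lag $\tau$ is therefore
$$\sigma_k^{1/4}\sum_{\substack{0\le i\le\tau-2\\ i\equiv\tau\ (2)}}\phi_k(i)=\sigma_k^{-3/4}\int_0^1\frac{\alpha^\tau-\alpha^{\tau\bmod2}}{1+\alpha}F_k(\alpha)\,d\alpha .$$
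We have $\alpha^{\tau\bmod2}=\frac{1+\alpha}2+\frac{1-\alpha}2(-1)^\tau$ and $\int_0^1|F_k|\le\sigma_k^{1/2}$. So this is a mixture of real exponentials with total variation at most $2/\beta$.

The coefficient of $M_k^-$ is $(-1)^\tau$ times that of $M_k^+$. The coefficients of $M_1,M_2,M_3$ are
$$\tfrac{1+(-1)^\tau}2,\qquad\tfrac{1-(-1)^\tau}2,\qquad\tfrac{1+(-1)^\tau}2-0^\tau .$$
Each entry of the impulse response is thus a mixture with total variation $O(LW/\beta)$. Only $L$ lags matter, so Carathéodory's theorem makes the mixture finite without increasing this bound. ∎

**Proof of Lemma B.2.** Put $q=m^3$. To a binary pattern supported on $0\le p<q$, assign the sums $\sum_p\pi_pp^k$ for $0\le k<m$. The number of possible lists of sums is at most
$$(q^m+1)^m\le q^{2m^2}<2^q,$$
since $m\ge32$. Two distinct patterns therefore have the same sums. They have equally many ones, so they differ in at least two positions. Their difference annihilates polynomials of degree less than $m$, and (T) gives the bound. ∎

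**Proof of Lemma B.3.** We use the Euler–Maclaurin formula in the following form. Let $\mathsf B_k(x)$ be the Bernoulli polynomials, and set
$$\psi^\sharp=\sum_{k=0}^m\frac{\mathsf B_k(0)}{k!}\psi^{(k)} .$$
Then $\psi(j)-\int_j^{j+1}\psi^\sharp=\pm\int_0^1\mathsf B_m(x)\psi^{(m)}(j+x)\,dx/m!$. Moreover, $|\mathsf B_k(x)|\le4k!/(2\pi)^k$ on $[0,1]$ for $k\ge1$.

If $\psi$ is holomorphic and bounded by $H$ within distance $m$ of a point, then $|\psi^{(k)}|\le k!H/m^k\le H$ there for $k\le m$. Under this hypothesis at $\zeta$, or along $[j,j+1]$, we get respectively
$$|\psi^\sharp(\zeta)|\le2H,\qquad\Big|\psi(j)-\int_j^{j+1}\psi^\sharp\Big|\le H2^{-m}.\tag{7}$$

Let $R_1$ and $R_2$ be the radii after one and two regroupings. Then $R_2\ge5R'$, $R_1\ge40\kappa m$, and $\kappa,m\le L$. Write $\approx$ for equality within $L^{O(1)}M^2(\eta+2^{-m})$.

A recurrence with multipliers in $[0,1]$ does not amplify earlier errors. We may therefore replace $x$ and $\Delta$ by their models. All states are then bounded by $LM$.

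*Step 1: the first regrouping equalizes the decay.* After one regrouping, block $i$ with bit $b$ acts on the state by
$$S\mapsto e^{-E_b(i)}S+g_b(i).$$
Here $E_b$ is the sum of the model functions of $\Delta$ over the block, so it is steady. Both $E_b$ and $g_b$ are admissible and bounded by $LM$ on $|z|\le R_1$. For $g_b$, this uses that steady functions have nonnegative real part.

Let $\Delta_{b,r}$ be the model functions on the original frame. Lemma B.2, applied to $\psi(\zeta)=\sum_r(\Delta_{1,r}-\Delta_{0,r})(\kappa i+\zeta)$, gives $E_1(i)\approx E_0(i)$.

On $|z|\le R_1-m$, define $\Phi(z)=\int_0^zE_0^\sharp$, and put
$$G(z,\zeta)=\exp\big(\Phi(\zeta+1)-\Phi(z)\big).$$
Every argument of $\Phi$ below has modulus at most $R_1/2+\kappa+1\le R_1-m$.

Let $a\ge0$ satisfy $|E_0-a|\le a/4$. Applying (7) to $E_0-a$ gives $|E_0^\sharp-a|\le a/2$. Thus $\Phi'$ takes values in the cone $|\arg z|\le\pi/6$. Let $\mathcal C$ be the closed convex cone $|\arg z|\le\pi/3$. Integrating $\Phi'$ along a segment shows that
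$$|G(z,\zeta)|\le1\qquad\text{whenever }z-\zeta-1\in\mathcal C.\tag{8}$$

By (7), we also have $\Phi(i+1)-\Phi(i)\approx E_0(i)$. The state $S_i$ entering block $i$ therefore satisfies, for $i_0\le i$,
$$S_i\approx G(i,i_0-1)S_{i_0}+\sum_{j=i_0}^{i-1}G(i,j)\,g_{\xi_j}(j).\tag{9}$$

*Step 2: the second regrouping equalizes the outgoing state.* Consider the new block $I$, and put $i=\kappa I$. By (9), flipping its bit changes the outgoing state by an amount $\approx\sum_p(\pi_p^1-\pi_p^0)\psi(p)$, where
$$\psi(\zeta)=G(i+\kappa,i+\zeta)\,(g_1-g_0)(i+\zeta).$$
For $|\zeta|\le\kappa/2$ we have $\kappa-1-\zeta\in\mathcal C$. Hence $|\psi|\le2LM$ by (8), and the change is $\approx0$ by Lemma B.2.

Later steps do not amplify this change. Flipping the bits one at a time, we conclude that the state entering block $I$ is $\approx T_I$, its value when all new bits are zero. The same comparison holds at every time outside the blocks with bit $1$. This supplies the constants $c_t$ for the final frame.

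*Step 3: the entering state has a bounded holomorphic model.* For $|z|,|\zeta|\le R_2$, put
$$\psi_z(\zeta)=\sum_{p=0}^{\kappa-1}G(\kappa z,\kappa\zeta+p)\,g_{\pi_p^0}(\kappa\zeta+p).$$
By (8), we have $|\psi_z(\zeta)|\le\kappa LM$ whenever $z-\zeta-1\in\mathcal C$. Let $I_0=-4R'$. For $|I|\le R'$, (9) gives
$$T_I\approx G(\kappa I,\kappa I_0-1)T_{I_0}+\sum_{J=I_0}^{I-1}\psi_I(J).$$
For $|z|\le R'$, define
$$T(z)=G(\kappa z,\kappa I_0-1)T_{I_0}+\int_{I_0}^{z-4m}\psi_z^\sharp(\zeta)\,d\zeta+\sum_{k=1}^{4m}\psi_z(z-k),$$
where the integral runs along the straight segment.

The number $z-4m-I_0$ has real part at least $2R'$ and imaginary part at most $R'$ in absolute value. So it lies in $\mathcal C$, as does $z-I_0$. If $\zeta$ is within distance $m$ of the segment, then $|\zeta|\le4R'+m<R_2$, and
$$z-\zeta-1=(4m-1+\zeta')+\tau(z-4m-I_0)$$
for some $|\zeta'|\le m$ and $\tau\in[0,1]$. Both summands lie in $\mathcal C$, so $|\psi_z(\zeta)|\le\kappa LM$. The same bound holds at the points $\zeta=z-k$.

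By (7) and (8), $T$ is admissible on $|z|\le R'$, is bounded by $L^{O(1)}M$, and satisfies $T(I)\approx T_I$.

*Step 4: positions inside a block.* Let $x_{b,r}$ and $\Delta_{b,r}$ now denote the model functions on the final frame. Define
$$y_{b,0}=T,\qquad y_{b,r}=e^{-\Delta_{b,r}}\,y_{b,r-1}+x_{b,r}.$$
These functions are admissible and bounded by $L^{O(1)}M$. By Steps 2 and 3, they model $y$ with the stated error.

If the two words coincide, the signals do not depend on $\xi$, so we may use the same model functions for both bits. Run the proof with $\kappa=1$ and $\pi^b=(b)$. The two differences estimated by Lemma B.2 are then identically zero, and the rest of the proof is unchanged. ∎

**Proof of Lemma B.4.** Write $h(x)=\log(1+e^x)$, so that $-\log s(q)=h(-q)$. Use (T) to replace the $4w\ell$ model functions of the signals $-q_k$ by real polynomials of degree less than $m$. The nonzero polynomials have fewer than $4w\ell m$ complex zeros in total.

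Let $\varrho=R/(64w\ell m)\ge1$. Each zero is within distance $\varrho$ of at most $3\varrho$ integers, so the zeros exclude at most $3R/16$ integers. Some integer $i_*$ with $|i_*|\le R/4$ is therefore at distance at least $\varrho$ from all of them.

Restrict to radius $R'$ around $i_*$, and note that $R'\le\varrho/(100m^2)$. Factoring each polynomial $p$ into linear factors gives
$$|p(z)-p(i_*)|\le\big(e^{1/(100m)}-1\big)|p(i_*)|\le\frac{|p(i_*)|}{50m}\qquad\text{for }|z-i_*|\le R'.$$
Put $a=p(i_*)$. We choose a steady model for $h(p)$ in three cases.

- If $a\ge2m$, use $p$. It is steady, and it is within $e^{-m}$ of $h(p)$ on the real axis.
- If $a\le-2m$, use $0$. The error is again at most $e^{-m}$.
- Otherwise $|p(z)-a|\le1/25$. Use
$$h(a)+\log\big(1+s(a)(e^{p(z)-a}-1)\big),$$
which equals $h(p(z))$ for real $z$. The logarithm has modulus at most $4s(a)/25\le h(a)/4$, because $s(a)\le h(a)$. So this function is steady.

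All three choices are bounded by $4M$. Outside the blocks, apply $h$ to the constants in the model of $-q_k$. Since $h$ is $1$-Lipschitz on the real line, the total error is at most $\eta+2M2^{-m}+e^{-m}\le\eta+3M2^{-m}$. ∎
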